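# PROJECTED PSEUDO-TRANSIENT CONTINUATION WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the convergence of inexact projected pseudo-transient continuation in terms of the dynamics alone. Suppose that, near the steady state, the vector field and the invariant constraint manifold are $C^1$ and the model Jacobian is asymptotically exact. Cap the time step by any finite number. Then the iteration, with a small initial time step and small forcing terms, converges stably if and only if the flow does so under small relative perturbations of its velocity. The steady state may be singular, nonisolated, or not Lyapunov stable. The condition holds whenever an analytic gradient flow tends to a local minimizer. With no cap, we prove q-quadratic convergence to nonisolated solutions, given a local error bound, more smoothness, and forcing terms proportional to the residual. In the nonsmooth setting of Kelley, Liao, Qi, Chu, Reese, and Winton, with an invariant constraint set, we find the sharp bound on the contraction factor of the local iteration.

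**Key words.** Pseudo-transient continuation, constrained dynamics, singular Jacobian, nonisolated solutions, gradient flow

**AMS subject classifications.** 65H10, 65H20, 65K10, 65L05

## 1. Introduction

This paper gives a necessary and sufficient condition for stable convergence of inexact projected pseudo-transient continuation (Ψtc). The method computes the limit of a trajectory by linearly implicit Euler steps whose size grows as the residual falls. The convergence theorems in [6, 8, 13, 14] assume that the trajectory converges, and also that its limit is a nondegenerate solution at which a Newton-like method contracts. We show that, for smooth problems and bounded time steps, a robust form of the first assumption is all that is needed.

We first recall the theorem of Kelley et al. [14] and discuss related work. In § 2 we state and prove the characterization, and then treat unbounded time steps and nonsmooth problems. In § 3 we verify the condition for analytic optimization problems on manifolds and with bound constraints. Two examples are in § 4.

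### 1.1. Ψtc for Nonlinear Equations

Let $u(t)\in\Omega\subset R^N$ solve

$$\frac{du}{dt}=-F(u),\qquad u(0)=u_0, \tag{1.1}$$

and assume the stability condition

$$\lim_{t\to\infty}u(t)=u^*. \tag{1.2}$$

Given a projection $\mathcal P$ onto $\Omega$ and a model Jacobian $H$, the inexact projected iteration is

$$u_{n+1}=\mathcal P(u_n+s_n),\qquad (\delta_n^{-1}I+H(u_n))s_n=-F(u_n)+\xi_n,\qquad \|\xi_n\|\le\eta_n\|F(u_n)\|. \tag{1.3}$$

The norm is Euclidean, and the iteration stops if $F(u_n)=0$. The usual time step is given by switched evolution relaxation [18], called SER-A in [14]:

$$\delta_n=\min\big(\delta_0\|F(u_0)\|/\|F(u_n)\|,\ \delta_{max}\big). \tag{1.4}$$

Write $e=u-u^*$ and $e^N(u)=e-H(u)^{-1}F(u)$. The following is Theorem 2.1 of [14].

**Theorem 1.1.** *Let $F$ be locally Lipschitz continuous, let (1.2) hold, and let $\mathcal P$ satisfy Part 2 of Assumption 2.1 below. Near the trajectory, let $H$ be bounded, and let $\|F\|$ be bounded away from zero outside each neighborhood of $u^*$. For $u\in\Omega$ with $\|e\|\le\epsilon_L$, assume that*

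$$\|(I+\delta H(u))^{-1}\|\le(1+\beta\delta)^{-1}\ \text{ for all }\delta\ge0,\qquad \|e^N(u)\|\le r\|e\|, \tag{1.5}$$

*where $\beta>0$ and $r<1$. Assume also that*

$$M_{\mathcal P}\epsilon_L/\beta<\delta^*\le\delta_n\ \text{ for all }n,\qquad 2r<1+M_{\mathcal P}\epsilon_L-(1+\beta\delta^*)^{-1}. \tag{1.6}$$

*If $\delta_0$ and the $\eta_n$ are small enough, then (1.3)–(1.4) converges to $u^*$, and for large $n$*

$$\|e_{n+1}\|\le\|e^N(u_n)\|+K\|e_n\|(\eta_n+\delta_n^{-1}).$$

Condition (1.5) forces $u^*$ to be isolated and, if $F$ is smooth, nondegenerate. This excludes turning points, continuous families of solutions, and degenerate minimizers. Condition (1.6) implies

$$r<\beta\delta_0, \tag{1.7}$$

so the permitted contraction factor shrinks with the initial time step.

### 1.2. Degenerate Problems and Optimization

The closest result for singular Jacobians that we know of is due to Deuflhard [7], who analyzes Ψtc when the singularity comes from invariants of the dynamics. Higham [9] treats gradient flows with trust-region control of the time step.

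Karafyllis and Grüne [12] use Lyapunov functions to select steps that preserve global asymptotic stability, and give a nonlinear form of A-stability for the implicit Euler method. Josz [11] studies stability of the explicit Euler method with small steps, and shows that it neither implies nor follows from stability of the flow. For analytic objective functions, the Łojasiewicz inequality [17] gives convergence of methods that enforce sufficient decrease [1].

Fast local convergence to nonisolated solutions under error bounds is known for Levenberg–Marquardt [21], regularized Newton [16, 20], and proximal Newton-like methods [15]. Those results do not concern the limit of a prescribed trajectory.

Our main theorem uses no Lyapunov function, monotonicity, error bound, or acceptance test. Its time steps may be far too large for accurate integration.

## 2. Constrained Ψtc

The following hypotheses are in force throughout.

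**Assumption 2.1.**

1. *$F$ is locally Lipschitz continuous, $\Omega$ is closed and forward invariant under the flow, $u_0\in\Omega$, $F(u_0)\ne0$, and (1.2) holds.*
2. *$\mathcal P$ is a Lipschitz continuous map from the $\epsilon_{\mathcal P}$-neighborhood of $\Omega$ to $\Omega$, and*
$$\|\mathcal P(v)-u\|\le\|v-u\|+M_{\mathcal P}\|v-u\|^2\quad\text{for }u\in\Omega,\ \|v-u\|\le\epsilon_{\mathcal P}. \tag{2.1}$$
3. *$\|H\|\le M_H$ on $S=\{z\in\Omega\mid\inf_t\|z-u(t)\|\le\epsilon_H\}$, for some $\epsilon_H>0$.*

These are as in [14], except that we ask for invariance of $\Omega$ where [14] asks only that $u(t)\in\Omega$. Invariance holds in all the applications there.

The second assumption concerns smoothness only. We write $\Pi(u)$ for the orthogonal projection onto the tangent space of $\Omega$ at $u$.

**Assumption 2.2.** *Near $u^*$, $F$ is $C^1$ and $\Omega$ is a $C^1$ embedded submanifold. $H$ is continuous at $u^*$, and $H^*=H(u^*)$ is the value at $u^*$ of the reduced Jacobian*

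$$\Pi(u)F'(u)\Pi(u)+I-\Pi(u). \tag{2.2}$$

If $\Omega=R^N$, then $H^*=F'(u^*)$.

We will compare perturbed trajectories with iterations. For $0\le\eta<1$, an **$\eta$-path** is a locally Lipschitz curve $v$ in $\Omega$, defined on $[0,T]$ or $[0,\infty)$, with

$$\|v'+F(v)\|\le\eta\|F(v)\|\quad\text{almost everywhere}. \tag{2.3}$$

It is *complete* if it is defined on $[0,\infty)$. By Gronwall's inequality, a path that starts where $F\neq0$ does not reach a zero of $F$ in finite time. If a complete path converges, its limit is a zero of $F$.

An **$(h,\Delta)$-sequence** is a finite or infinite sequence generated from $u_0$ by (1.3) with

$$\eta_n\le h,\qquad 0<\delta_n\le\Delta,\qquad \min(\delta_n,\|F(u_n)\|)\le h. \tag{2.4}$$

So the time step is arbitrary in $(0,\Delta]$ whenever the residual is small. Set $t_n=\sum_{j<n}\delta_j$. A sequence is *complete* if $t_n\to\infty$, or if it stops at a zero of $F$, which we then call its limit.

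SER-A gives $\min(\delta_n,\|F(u_n)\|)\le(\delta_0\|F(u_0)\|)^{1/2}$. Hence it satisfies (2.4), with $\Delta=\delta_{max}$, when $\delta_0$ and the $\eta_n$ are small. Every bounded infinite SER-A sequence is complete.

**Definition.** A family of paths or sequences is *captured* if for every $\epsilon>0$ there is $\rho>0$ such that any member that comes within $\rho$ of $u^*$ stays within $\epsilon$ of $u^*$ from then on. The family *converges stably* if it is captured and all its complete members converge. Condition (1.2) is **robust** if the $\eta_*$-paths from $u_0$ converge stably for some $\eta_*>0$.

This resembles semistability [3], but it concerns only the points that perturbed trajectories can reach from $u_0$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and fix any $\Delta\in(0,\infty)$. The following are equivalent.*

*(a) Condition (1.2) is robust.*

*(b) For some $h>0$, the $(h,\Delta)$-sequences converge stably.*

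*(c) For some $h>0$, the SER-A sequences with $\delta_{max}=\Delta$, $\delta_0\le h$, and $\eta_n\le h$ converge stably.*

*These conditions imply the following.*

*(d) For every $\epsilon>0$ there is $h>0$ such that, under (2.4), every matrix $\delta_n^{-1}I+H(u_n)$ is nonsingular, every step is defined, and*

$$\sup_n\|u_n-u(t_n)\|\le\epsilon.$$

*Each complete sequence converges to a zero of $F$ within $\epsilon$ of $u^*$. In particular, for small $h$ the limit is $u^*$ if $u^*$ is an isolated zero in $\Omega$.*

*Without Assumption 2.2, (a) still implies (b) and (d) for all sufficiently small $\Delta$.*

Condition (a) does not involve $\Delta$. So, in the smooth case, the class of problems that the method solves stably is the same for every finite cap.

The proof has a global and a local phase. In the global phase the iterates lie on a path. In the local phase, long steps distort the decay of the fast modes, and this is no longer true. We show that the iterates either converge while the fast modes dominate, or join a different path from $u_0$. The use of an invariant cone and the separation of fast from slow motion come from center manifold theory [5].

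### 2.1. The Global Phase

We first join nearby points of $\Omega$ by almost straight curves, using the classical midpoint construction.

**Lemma 2.2.** *If $p,q\in\Omega$ and $d=\|q-p\|$ is small, there is a Lipschitz curve $c:[0,1]\to\Omega$ from $p$ to $q$ with $\|c'-(q-p)\|\le Cd^{3/2}$ almost everywhere.*

*Proof.* Assume $d\le\epsilon_{\mathcal P}$ and $M_{\mathcal P}d\le1/2$, and let $m=(p+q)/2$. By (2.1), $\mathcal P(m)$ is within $(d/2)(1+M_{\mathcal P}d/2)$ of both $p$ and $q$. The parallelogram law then gives $\|\mathcal P(m)-m\|^2\le M_{\mathcal P}d^3$.

Insert projected midpoints repeatedly. This produces polygons $c_k$ with vertices in $\Omega$ at the parameters $j2^{-k}$. Their longest edges satisfy $d_{k+1}\le(d_k/2)(1+M_{\mathcal P}d_k/2)$. Hence $d_k\le(5/8)^kd$, and so

$$2^kd_k\le d\exp\Big(\tfrac12M_{\mathcal P}\sum_jd_j\Big)\le2d.$$

It follows that

$$\|c_{k+1}'-c_k'\|_\infty\le2^{k+1}M_{\mathcal P}^{1/2}d_k^{3/2}\le C2^{-k/2}d^{3/2}.$$

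These bounds are summable. The limit curve lies in $\Omega$ because $\Omega$ is closed. □

**Lemma 2.3.** *There are $C_0,h_0>0$ such that the following hold for $u\in S$, $0<\delta\le h_0$, and $\eta\le h_0$.*

1. *The matrix $\delta^{-1}I+H(u)$ is nonsingular. If $u_+=\mathcal P(u+s)$ is a step (1.3) with parameters $\delta,\eta$, then*
$$\|u_+-u-s\|\le C_0(\eta+\delta)\delta\|F(u)\|, \tag{2.5}$$
*and $u$ is joined to $u_+$ by a $C_0(\eta+\sqrt\delta)$-path of duration $\delta$.*
2. *If $v$ is an $\eta$-path on $[0,\delta]$ from $u$, then $v(\delta)$ is the result of a step (1.3) from $u$ with time step $\delta$ and forcing term $C_0(\eta+\delta)$.*

*Proof.* Since $H$ is bounded, the matrix is nonsingular and

$$s=-\delta F(u)+O((\eta+\delta)\delta\|F(u)\|).$$

The exact solution from $u$ lies in $\Omega$, and at time $\delta$ it equals $u-\delta F(u)+O(\delta^2\|F(u)\|)$. The Lipschitz map $\mathcal P$ fixes this point, which gives (2.5).

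Traverse the curve of Lemma 2.2 from $u$ to $u_+$ in time $\delta$. Its velocity is $-F(u)+O((\eta+\sqrt\delta)\|F(u)\|)$, and $F=F(u)+O(\delta\|F(u)\|)$ along it. This proves Part 1.

For Part 2, Gronwall's inequality gives $F(v(t))=F(u)+O(\delta\|F(u)\|)$ on $[0,\delta]$. Take $s=v(\delta)-u$ and integrate (2.3). □

We will use two consequences.

**(G1)** As $\eta\to0$, the $\eta$-paths from $u_0$ tend to $u(t)$ uniformly on each interval $[0,T]$, by Gronwall's inequality. If they are captured for some $\eta>0$, then by (1.2) the convergence is uniform on $[0,\infty)$.

**(G2)** Fix $T$, and let $m$ be the first index with $t_m\ge T$. For small $h$ and any $\Delta\le\infty$, an $(h,\Delta)$-sequence has $\delta_n\le h$ for $n<m$. Moreover, $u_0,\dots,u_m$ are the values at $t_0,\dots,t_m$ of an $O(\sqrt h)$-path. In particular, $u_m\to u(T)$ uniformly as $h\to0$.

To prove (G2), note that $\|F\|$ is bounded away from zero near $u([0,T])$. There (2.4) forces $\delta_n\le h$. Lemma 2.3 and (G1) now give the claim by induction.

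These facts prove the last sentence of Theorem 2.1. Assume (a), let $h,\Delta\le h_0$, and let $C_0(h+\sqrt\Delta)\le\eta_*$. The iterates then lie on an $\eta_*$-path from $u_0$ for as long as they stay in $S$. By (G2) they come as close to $u^*$ as we wish, and capture keeps them close to $u^*$, hence in $S$. So (b) and (d) follow from (a).

### 2.2. The Local Phase

Now let Assumption 2.2 hold. Let $X$ be the tangent space at $u^*$, and use the coordinate $x=\Pi(u^*)(u-u^*)\in X$. Near $u^*$, the points of $\Omega$ are $u=u^*+x+\psi(x)$, where $\psi$ is $C^1$, $\psi(0)=0$, and $\psi'(0)=0$. Set

$$G(x)=\Pi(u^*)F(u),\qquad B=G'(0).$$

Then $G$ is $C^1$, and $H^*=B\oplus I$ on $X\oplus X^\perp$.

Invariance makes $F$ tangent to $\Omega$, so $F(u)=(I+\psi'(x))G(x)$. Paths for $F$ and paths for $G$ therefore correspond, up to a constant factor in $\eta$. A change of norm also changes $\eta$ only by a constant factor. We write $\bar x(t)$ for the coordinate of $u(t)$, and $\bar w(t)=G(\bar x(t))$.

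**Lemma 2.4.** *If the $\eta$-paths from $u_0$ are captured for some $\eta>0$, then*

$$\text{each eigenvalue of }H^*\text{ has positive real part, or is zero and semisimple.} \tag{2.6}$$

*Proof.* We may suppose that $\eta$ refers to paths for $G$. If (2.6) fails, there is a matrix $E$ with $\|E\|\le\eta/4$ such that $A=-B(I+E)$ has an eigenvalue with positive real part. Indeed, for small $\epsilon>0$:

- if $B$ has an eigenvalue with negative real part, take $E=0$;
- if $B$ has a nonzero imaginary eigenvalue, take $E=\epsilon B$;
- if $Bb=a\ne0$ and $Ba=0$, take $E$ of norm $O(\epsilon)$ with $Ea=-\epsilon b$.

Let $Y\subset\operatorname{range}B$ be the spectral subspace of $A$ for the eigenvalues with positive real part. Let $\mu>0$ be smaller than these real parts. Solving Lyapunov equations for $A-\mu I$ on $Y$ and on its spectral complement gives a quadratic form $Q$, positive definite on $Y$, with

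$$Q'(w)Aw\ge2\mu Q(w)+\|w\|^2.$$

Solutions of $x'=-(I+E)G(x)$ are $\eta$-paths. Along them $w=G(x)$ satisfies $w'=-G'(x)(I+E)w$. Hence $dQ(w)/dt\ge2\mu Q(w)$ in a fixed ball about $0$, and any solution starting where $Q(G(x))>0$ leaves that ball. To contradict capture, it suffices to reach such a point from $\bar x(t)$ for arbitrarily large $t$.

Choose $\tau_k\to\infty$ such that $\bar w(\tau_k)/\sigma_k\to\hat w$, where $\sigma_k=\|\bar w(\tau_k)\|$. Let $\ell(z)=\hat w+Bz$, and solve

$$z'=-(I+E)\ell(z)+g(t),\qquad z(0)=0,$$

where $g$ is constant on a short initial interval and zero afterward. Then $d\ell(z)/dt=A\ell(z)+Bg$.

Since $Y\subset\operatorname{range}B$, an arbitrarily small $g$ ensures that $\ell(z)$ has a nonzero $Y$-component after that interval. This component eventually dominates, so $Q(\ell(z(\tau)))>0$ for some $\tau$. For small $g$, $\ell(z)$ does not vanish on $[0,\tau]$, and $z$ is an $\eta/2$-path for $\ell$.

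Finally, $G(\bar x(\tau_k)+\sigma_kz)/\sigma_k\to\ell(z)$ uniformly for bounded $z$. So for large $k$ the curve $\bar x(\tau_k)+\sigma_kz(t)$, $0\le t\le\tau$, is an $\eta$-path for $G$ that ends where $Q(G)>0$. □

For the rest of this subsection assume (2.6). Then $X=X_c\oplus X_s$, where $X_c=\ker B$ and $X_s=\operatorname{range}B$. We write $w=w^c+w^s$ accordingly.

By Lyapunov's theorem there are $\beta\in(0,1]$ and an inner product, with norm $|\cdot|$, such that

$$X_c\perp X_s,\qquad\langle By,y\rangle\ge\beta|y|^2\quad\text{for }y\in X_s.$$

Put $\theta=\delta/(1+\delta)$ and $R_\delta=(I+\delta B)^{-1}$. Both $R_\delta$ and $e^{-\delta B}$ are the identity on $X_c$. On $X_s$, both have norm at most $(1+\beta\delta)^{-1}\le1-\beta\theta$. For $\delta\le\Delta$,

$$\|(\delta^{-1}I+H^*)^{-1}\|\le C\theta. \tag{2.7}$$

Unless we say otherwise, $C$ and the constants in $O$-terms depend only on the problem and on $\Delta$.

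Let $U$ be a small ball about $0$. Let $\omega$ bound $|G'-B|$, $\|\psi'\|$, and $\|H-H^*\|$ on a sufficiently large fixed multiple of $U$. Then $\omega\to0$ as $U$ shrinks.

Consider a step from $x\in U$ with $w=G(x)$, $\delta\le\Delta$, and forcing term at most $h$. By (2.7), its matrix is nonsingular and

$$s=-\delta R_\delta w+O((h+\omega)\theta|w|).$$

The point of $\Omega$ with coordinate $x-\delta R_\delta w$ is $u-\delta R_\delta w+O(\omega\theta|w|)$, and $\mathcal P$ fixes it. Therefore

$$x_+=x-\delta R_\delta w+O((h+\omega)\theta|w|),\qquad w_+=R_\delta w+O((h+\omega)\theta|w|). \tag{2.8}$$

Along an $h$-path in $U$ we have $w'=-Bw+O((h+\omega)|w|)$. So for $\delta\le\Delta$,

$$w(t+\delta)=e^{-\delta B}w(t)+O((h+\omega)\theta|w(t)|). \tag{2.9}$$

Let $\gamma\in(0,1)$ be small. Given $\gamma$, we always take $U$ and $h$ so small that $h,\omega\le\gamma$ and the error terms in (2.8) and (2.9) are at most $\beta\gamma\theta|w|/4$. Define the cone of slow residuals

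$$\mathcal K=\{w\mid|w^s|\le\gamma|w^c|\}.$$

**Lemma 2.5.** *Let $w_+$ be given by (2.8), or let $w=w(t)$ and $w_+=w(t+\delta)$ be as in (2.9).*

1. *If $w\notin\mathcal K$, then $|w_+^s|\le(1-\beta\theta/2)|w^s|$.*
2. *If $w\in\mathcal K$, then $w_+\in\mathcal K$.*
3. *If $w\in\mathcal K$ in (2.8), then the segment from $x$ to $x_+$, traversed in time $\delta$, is a $C\gamma$-path.*

*Proof.* We have

$$|w_+^s|\le(1-\beta\theta)|w^s|+\beta\gamma\theta|w|/4,\qquad|w_+^c|\ge|w^c|-\beta\gamma\theta|w|/4.$$

Outside $\mathcal K$ we have $|w|\le2|w^s|/\gamma$, which gives Part 1. In $\mathcal K$ we have $|w|\le2|w^c|$, so

$$|w_+^s|\le\gamma(1-\beta\theta/2)|w^c|\le\gamma|w_+^c|.$$

This is Part 2.

For $w\in\mathcal K$, (2.8) gives $(x_+-x)/\delta=-w+O(\gamma|w|)$ and $B(x_+-x)=O(\gamma|w|)$. Hence $G=w+O(\gamma|w|)$ on the segment, which proves Part 3. □

Suppose that $x_j\in U$ and $w_j\notin\mathcal K$ for $n\le j<k$. Then (2.8) and Part 1 give

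$$\sum_{j=n}^{k-1}|x_{j+1}-x_j|\le\frac C\gamma\sum_{j=n}^{k-1}\theta_j|w_j^s|\le\frac C\gamma|w_n|\le\frac C\gamma|x_n|. \tag{2.10}$$

These steps need not lie on a path. The next lemma shows that the point at which they enter the cone can still be reached by one.

**Lemma 2.6.** *Suppose that*

$$|\bar w^s(t)|\ge\gamma|\bar w^c(t)|\quad\text{for all large }t. \tag{2.11}$$

*Then $u(t)$ converges exponentially. Moreover, there is a neighborhood $U_1$ of $0$ such that every $p\in U_1$ with $0\ne G(p)\in\mathcal K$ is the endpoint of a $C\gamma$-path starting on the trajectory $\bar x$. The constant $C$ does not depend on $\gamma$.*

*Proof.* We add a fast solution of the linearized equation to a slow path that ends at $p$.

*The fast part.* In this paragraph only, constants may depend on $\gamma$. Since $\bar w'=-B\bar w+o(|\bar w|)$, (2.11) gives $d|\bar w^s|/dt\le-\beta|\bar w^s|/2$ for large $t$. So the convergence is exponential, and

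$$|\bar x(t)|\le\int_t^\infty|\bar w|=O(|\bar w(t)|).$$

It follows that $\bar w^c=(G(\bar x)-B\bar x)^c=o(|\bar w|)$. Integrating, we get

$$\bar x^c(t)=\int_t^\infty\bar w^c=o(|\bar w(t)|)=o(|\bar x(t)|).$$

We can therefore fix a point $q\neq0$ of the trajectory, as near $0$ as we like, with $|q^c|\le\gamma|q^s|$. Put $y(t)=e^{-tB}q^s$.

Given $p$ near $0$, let $a=|G(p)|$ and define $\tau$ by $|y(\tau)|=\gamma a$. Then $\tau\to\infty$ as $p\to0$, and

$$e^{\beta\tau}\le|q^s|/(\gamma a). \tag{2.12}$$

*The slow part.* Choose a linear map $\Lambda:X_c\to X_s$ with $|\Lambda|\le\gamma$ and $G(p)^s=\Lambda G(p)^c$. Let $D(z):X\to X_s$ be the derivative of $G^s-\Lambda G^c$. Since $D(z)=B+O(\omega)$, there is a unique $k(z)\in X_s$ with

$$D(z)k(z)=D(z)G(z)^c.$$

The function $k$ is continuous, and $k(z)=O(\omega|G(z)|)$. By Peano's theorem we can solve

$$z'=-G(z)^c+k(z),\qquad z(\tau)=p,$$

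backward in time. Along the solution $G^s-\Lambda G^c$ remains zero. Hence

$$G(z)\in\mathcal K,\qquad z'+G(z)=O(\gamma|G(z)|),\qquad\frac{d}{dt}G(z)=O(\omega|G(z)|). \tag{2.13}$$

As $\omega$ is small, we have, for as long as $z$ is in $U$,

$$ae^{-\beta(\tau-t)/2}\le|G(z(t))|\le ae^{\beta(\tau-t)/2}.$$

By (2.12), the length of $z$ over $[0,\tau]$ is at most $C(a|q^s|/\gamma)^{1/2}$, which tends to zero with $p$. So for $p$ in a small neighborhood $U_1$ of $0$, we have $\tau\ge2$, the solution exists on all of $[0,\tau]$, and $|z|\le\gamma|q^s|$ there.

*The sum.* Define

$$v=z+y+c,\qquad c(t)=\max(1-t,0)\,(q^c-z(0))-\max(1-\tau+t,0)\,y(\tau).$$

Then $v(0)=q$, $v(\tau)=p$, and $v$ lies in $U$ if $q$ is small.

Let $\lambda(t)=|G(z(t))|+|y(t)|$. On $[0,1]$ we have $|q^s|\le C|y(t)|$. On $[\tau-1,\tau]$ we have $a\le C|G(z(t))|$. Thus $|c|+|c'|\le C\gamma\lambda$ throughout, and

$$G(v)=G(z)+By+O(\gamma\lambda).$$

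Since $y'=-By$, (2.13) gives $v'+G(v)=O(\gamma\lambda)$. On the other hand, $G(z)^c$ is orthogonal to $By$, so for small $\gamma$

$$|G(v)|\ge|G(z)^c+By|-C\gamma\lambda\ge\lambda/C.$$

Hence $v$ is a $C\gamma$-path. □

### 2.3. Proof of Theorem 2.1

*(a) implies (b) and (d).* Lemma 2.4 gives (2.6). Fix $\gamma$ so that the paths in Lemmas 2.5 and 2.6 are $\eta_*$-paths in $\Omega$, and then fix $U$.

Call a point *reachable* if it lies on an $\eta_*$-path from $u_0$. By capture, there is a nondecreasing function $\phi$, with $\rho\le\phi(\rho)\to0$ as $\rho\to0$, such that every $\eta_*$-path from a reachable point $x$ near $0$ stays within $\phi(|x|)$ of $0$.

Take $T$ large and then $h$ small, and let $m$ be as in (G2). The iterates up to $u_m$ lie on an $\eta_*$-path from $u_0$. If (2.11) fails, we choose $T$ with $|\bar w^s(T)|<\gamma|\bar w^c(T)|$, so that $w_m\in\mathcal K$ for small $h$.

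Let $k\ge m$ be the first index with $w_k\in\mathcal K$, and let $k=\infty$ if there is none. By (2.10) and induction, $|x_n|\le C|x_m|/\gamma$ for $m\le n\le k$. For large $T$ these points lie in $U$, and also in $U_1$ if (2.11) holds. There are three cases.

1. Suppose $k=\infty$. A complete sequence has $\sum\theta_n=\infty$, so $w_n\to0$ by Lemma 2.5. The iterates converge by (2.10).
2. If $w_k=0$, the iteration stops at a zero of $F$.
3. Otherwise $x_k$ is reachable. This follows from Lemma 2.6 if (2.11) holds, and from $k=m$ if it does not. By Lemma 2.5 and induction, the later residuals lie in $\mathcal K$, and the later iterates lie on an $\eta_*$-path from $x_k$. The induction continues because that path stays within $\phi(|x_k|)$ of $0$, hence in $U$ when $T$ is large. A complete sequence thus lies eventually on a complete $\eta_*$-path from $u_0$. By (a), it converges to a zero of $F$.

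These estimates also show that if any iterate $x_n$ is near $0$, then

$$|x_j|\le\phi\big(C\gamma^{-1}\phi(|x_n|)\big)\quad\text{for all }j\ge n.$$

So the sequences are captured, and (b) holds.

For (d), take $T$ so large, and then $h$ so small, that $u_n$ and $u(t_n)$ are both within $\epsilon/2$ of $u^*$ for $n\ge m$. For $n<m$, use (G1) and (G2). Nonsingularity of the matrices was shown in Lemma 2.3 and before (2.8).

*(b) implies (c).* With a smaller threshold, the sequences in (c) are among those in (b).

*(c) implies (a).* Let $h_c$ be the threshold in (c), and take $\eta\le\min(h_0,h_c/(2C_0))$. Let $v$ be an $\eta$-path from $u_0$. Sample it at the SER-A times, that is, set $u_n=v(t_n)$ with $\delta_n$ given by (1.4).

On a bounded time interval $\|F(v)\|$ is bounded away from zero, so the mesh size tends to zero with $\delta_0$. If $v$ lies in $S$ on that interval, Part 2 of Lemma 2.3 shows that, for small $\delta_0$, the samples form a sequence of the family in (c). Letting $\delta_0\to0$, we find that the paths are captured for as long as they stay in $S$.

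For small $\eta$, (G1) brings every path so close to $u^*$ that this capture property prevents it from ever leaving $S$. Hence the $\eta$-paths are captured, and Lemma 2.4 gives (2.6).

It remains to prove that complete paths converge. Choose $\gamma$ small relative to $h_c$, and then $U$. Take $\eta$ so small that Lemma 2.5 applies to $\eta$-paths and, by (G1), every complete $\eta$-path $v$ from $u_0$ eventually stays in $U$.

If its residual $w(t)$ never enters $\mathcal K$ after that time, then $w(t)$ decays exponentially and $v$ converges. Otherwise $w(t)\in\mathcal K$ for all $t\ge T_1$, for some $T_1$, and so $w'=O(\gamma|w|)$. For $t\ge T_1$ and $\delta\le\Delta$, the increment $s=v(t+\delta)-v(t)$ then satisfies

$$s/\delta+F(v(t))=O(\gamma|w(t)|),\qquad H(v(t))s=O(\gamma|w(t)|). \tag{2.14}$$

Thus it is a step (1.3) with forcing term $C\gamma\le h_c$.

Now choose $\delta_0$, depending on $v$, so small that Lemma 2.3 covers the steps that begin before $T_1$. The samples of $v$ then form a complete sequence of the family in (c), so they converge. By (2.14), for large $n$ the length of $v$ between $t_n$ and $t_{n+1}$ is $O(\|u_{n+1}-u_n\|)$. Hence $v$ converges. □

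### 2.4. Unbounded Time Steps

Theorem 2.1 is false for $\Delta=\infty$ (see § 2.6.2). The cap can be removed in two cases. Recall that (2.6) holds whenever (1.2) is robust.

**Theorem 2.7.** *Let Assumptions 2.1 and 2.2 and condition (2.6) hold.*

1. *If $H^*$ is nonsingular and $h$ is small, then every complete $(h,\infty)$-sequence converges to $u^*$, and for large $n$*
$$\|e_{n+1}\|\le\|e^N(u_n)\|+C\|e_n\|(\eta_n+\delta_n^{-1}+\|e_n\|). \tag{2.15}$$
2. *Let $Z$ be the set of zeros of $F$ in $\Omega$. Suppose that, near $u^*$, $\Omega$ is $C^2$, $F'$ is Lipschitz continuous, $H$ is given by (2.2), and for some $c>0$*
$$\|F(u)\|\ge c\operatorname{dist}(u,Z)\quad\text{for }u\in\Omega. \tag{2.16}$$
*If $h$ is small, then SER-A with $\delta_{max}=\infty$, $\delta_0\le h$, and $\eta_n\le h\|F(u_n)\|$ stops at, or converges q-quadratically to, a point $u_\infty\in Z$. Moreover, $u_\infty\to u^*$ as $h\to0$.*

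*Proof.* *Part 1.* Here (2.7) and (2.8) hold for all $\delta>0$, and $\mathcal K=\{0\}$. Convergence follows from (G2), Part 1 of Lemma 2.5, and (2.10). By (1.3),

$$e_n+s_n=e^N(u_n)+H(u_n)^{-1}(\xi_n-s_n/\delta_n). \tag{2.17}$$

Since $s_n$ and $F(u_n)$ are $O(\|e_n\|)$, (2.1) gives (2.15).

*Part 2.* Extend the inner product of § 2.2 to $R^N$, keeping $X^\perp$ Euclidean and orthogonal to $X$. Let $z\in Z$ be near $u^*$. Since $F$ is tangent to $\Omega$ and vanishes at $z$, $F'(z)$ maps the tangent space at $z$ into itself. Hence, for $u,v\in\Omega$ near $z$,

$$F(v)-F(u)=H(z)(v-u)+O\big((|u-z|+|v-z|)|v-u|\big). \tag{2.18}$$

We first show that $H(z)$ has constant rank; compare [2]. Let $y$ be a Euclidean unit tangent vector at $z$, Euclidean orthogonal to $\ker H(z)$. By (2.18), for $z'\in Z$ the difference $z'-z$ is within $o(\|z'-z\|)$ of that kernel. So a curve $z+ty+o(t)$ in $\Omega$ has distance $t+o(t)$ from $Z$, and (2.16) gives $\|H(z)y\|\ge c$.

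The nonzero singular values of $H(z)$ are thus at least $\min(c,1)$, and the rank is constant near $u^*$. Consequently the kernel and range of $H(z)$ are close to those of $H^*$. They are complementary, with uniformly bounded projections, and $\langle H(z)y,y\rangle\ge\beta|y|^2/2$ on the range.

Now consider a step from $u$ near $u^*$. Write $w=F(u)$, let $z$ be a nearest point of $Z$, and put $R=(I+\delta H(z))^{-1}$. Then $|R|\le C$ and $|I-R|\le C\theta$. By (2.16) and (2.18), the component $w^0$ of $w$ in $\ker H(z)$ is $O(|w|^2)$.

SER-A gives $\delta|w|\le Ch$. For small $h$ and $|w|$ we therefore have $\delta|w|\le\min(\delta,1)\le2\theta$, and so

$$|\delta Rw|\le C\theta|w|+\delta|w^0|\le C\theta|w|.$$

Also $|\delta R(H(u)-H(z))|\le Ch$, so the matrix of the step is nonsingular. From

$$s=-\delta R\big(w-\xi+(H(u)-H(z))s\big)$$

and $\xi=O(|w|^2)$, we get $|s|\le C\theta|w|$.

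By (2.2), the component of $s$ normal to $\Omega$ at $u$ is $\theta(I-\Pi(u))\xi$. Hence $u+s$ is within $O(\theta|w|^2)$ of $\Omega$, and $u_+=u+s+O(\theta|w|^2)$. By (2.18),

$$w_+=w+H(z)s+O(\theta|w|^2)=Rw+O(\theta|w|^2).$$

The vector $y=Rw$ has kernel component $w^0$ and satisfies $w=y+\delta H(z)y$. Taking the inner product with $y$ gives

$$|w||y|\ge(1+\beta\delta/2)|y|^2-C\delta|y||w^0|.$$

Therefore, near $u^*$,

$$|w_+|\le\big((1+\beta\delta/2)^{-1}+C\theta|w|\big)|w|\le(1-\beta\theta/4)|w|. \tag{2.19}$$

As in (2.10), the steps after $u_n$ have total length at most $C|w_n|$. With (G2), this shows that the iterates stay near $u^*$ and converge to a zero $u_\infty$, which tends to $u^*$ as $h\to0$. It also shows that $|u_n-u_\infty|$ and $|w_n|$ are comparable. For fixed $\delta_0$ we have $\delta_n^{-1}=O(|w_n|)$, so (2.19) gives q-quadratic convergence. □

### 2.5. Nonsmooth Nonlinearities

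We return to the setting of Theorem 1.1, in which $F$ need not be differentiable and $H$ need not be asymptotically exact.

**Theorem 2.8.** *Let Assumption 2.1 hold. For $u\in\Omega$ near $u^*$, assume (1.5) and $\|H(u)\|\le M$, where*

$$r<\beta/M. \tag{2.20}$$

*Then for small $h$ every complete $(h,\infty)$-sequence converges to $u^*$, and (2.15) holds. For any $0<\beta<M$, the statement is false with $r=\beta/M$, even for inexact SER-A sequences.*

*Proof.* Let $R=(I+\delta H(u))^{-1}$ and $\theta=\delta/(1+\delta)$. Let $L$ be a Lipschitz constant for $F$ near $u^*$. Since $F(u)=H(u)(e-e^N(u))$,

$$e+s=R\big(e+\delta H(u)e^N(u)+\delta\xi\big).$$

By (2.20), there is $c>0$ such that for all small $h$

$$\|e+s\|\le\frac{1+\delta(rM+hL)}{1+\beta\delta}\|e\|\le(1-2c\theta)\|e\|.$$

If $\delta\ge\|e\|^{1/2}$, then by (2.1) the projection adds at most $M_{\mathcal P}\|e\|^2\le2M_{\mathcal P}\theta\|e\|^{3/2}$ to this bound. If $\delta<\|e\|^{1/2}$, then by (2.5) it adds at most $C(h+\|e\|^{1/2})\theta\|e\|$.

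So $\|e_+\|\le(1-c\theta)\|e\|$ in a ball about $u^*$ that does not depend on $\delta$. The iterates enter this ball by (G2), and they converge because $\sum\theta_n=\infty$. Estimate (2.15) follows from (2.17) and $\|H(u)^{-1}\|\le1/\beta$.

For sharpness, identify $\Omega=R^2$ with $\mathbb C$. Let $\nu=(M^2-\beta^2)^{1/2}$ and

$$F(z)=\big(i\nu+\min(|z|^2,\beta)\big)z,\qquad H=\beta+i\nu.$$

Every trajectory tends to $0$, $\|H\|=M$, and (1.5) holds with $r=\beta/M$.

Given $\eta>0$, follow the trajectory until $|z|^2\le\eta\nu$, and from then on solve $z'=-i\nu z$. This is an $\eta$-path that circles forever, with $|F|$ bounded away from zero. By Lemma 2.3, for all small $\delta_0$ its samples form a nonconvergent SER-A sequence with forcing terms at most $2C_0\eta$. □

By (1.7), the hypotheses of Theorem 1.1 imply (2.20) once $\delta_0\le1/M$. Under (1.5), SER-A also has $\|e_n\|=O(\delta_n^{-1})$, so the last term of (2.15) can be absorbed. Thus, for invariant $\Omega$, Theorem 2.8 contains Theorem 1.1. It replaces both conditions in (1.6) by a sharp one that does not involve the time steps.

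### 2.6. Remarks

#### 2.6.1. Other Time Step Rules

Any rule that satisfies (2.4) and has $\sum\delta_n=\infty$ is covered by Theorem 2.1. One example is the rule of [10], called SER-B in [14], with a target step length $\tau$:

$$\delta_{n+1}=\min\big(\tau\delta_n/\|u_{n+1}-u_n\|,\ \Delta\big).$$

Assume the hypotheses of Theorem 2.1 and (a). While (2.4) holds, Lemma 2.3 and (2.8) show that $\|u_{n+1}-u_n\|$ is comparable to $\delta_n\|F(u_n)\|$, and that $\|F(u_{n+1})\|\le C\|F(u_n)\|$. Hence

$$\min\big(\tau/(C\|F(u_n)\|),\Delta\big)\le\delta_{n+1}\le C\tau/\|F(u_{n+1})\|.$$

By induction, the rule produces a complete $(h,\Delta)$-sequence when $\delta_0$, $\tau$, and the $\eta_n$ are small. No gradient structure or step rejection is needed. We make no claim for the fixed value $\tau=1$ used in [14].

#### 2.6.2. The Cap on the Time Step

Let $F(x,y)=(x,0)$ on $R^2$, with $H=F'$ and $x_0\ne0$. Along a path, $x$ decays exponentially and $|y'|\le\eta|x|$, so (1.2) is robust.

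Use SER-A with $\delta_{max}=\infty$ and $\xi_n=(0,\eta|x_n|)$. Every step increases $y$ by $\eta\delta_0|x_0|$, so the iteration diverges however small $\eta>0$ and $\delta_0$ are. Thus $\Delta$ must be finite in Theorem 2.1, and small constant forcing terms do not suffice in Part 2 of Theorem 2.7.

## 3. Optimization on Manifolds and with Bound Constraints

The Łojasiewicz inequality is used in [14] to verify (1.2). At a local minimizer it also gives robustness, so no second order condition is needed.

**Theorem 3.1.** *Let Assumption 2.1 hold. Let $f$ be real analytic near $u^*$, and let $u^*$ be a local minimizer of $f$ on $\Omega$.*

1. *Suppose that, near $u^*$, $\Omega$ is an analytic submanifold, $F=\Pi\nabla f$, and $H$ is given by (2.2). Then (a)–(d) of Theorem 2.1 hold for every finite $\Delta$.*
2. *Suppose that $\Omega=\{u\mid L\le u\le U\}$ with $L_i<U_i$, that $\mathcal P$ is the Euclidean projection, and that $F(u)=u-\mathcal P(u-\nabla f(u))$. Then (a)–(d) hold for small $\Delta$. They hold for every finite $\Delta$ if $\partial_if(u^*)\ne0$ at each active bound and $H=F'$ near $u^*$.*

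*Proof.* We use Łojasiewicz's length argument in the form given in [1]. Inner products are Euclidean here.

Suppose that, near $u^*$ in $\Omega$, there is a $C^1$ function $V\ge0$ with $V(u^*)=0$, such that $F=0$ wherever $V=0$. Suppose that its gradient $g$ satisfies

$$g^TF\ge c\|g\|\|F\|,\qquad\|g\|\ge cV^\alpha, \tag{3.1}$$

with $c,\alpha\in(0,1)$. On a manifold, $g$ is the tangential gradient. Along a $c/2$-path from $u_0$ we have $F\neq0$. So near $u^*$ we have $V>0$ and

$$-dV/dt\ge(c/2)\|g\|\|F\|\ge(c^2/4)V^\alpha\|v'\|.$$

The remaining length of the path near $u^*$ is therefore at most $CV^{1-\alpha}$. Paths that come close to $u^*$ stay close and converge. By (G1), condition (1.2) is robust.

*Part 1.* Take $V=f-f(u^*)$, so that $g=F$. Then (3.1) follows from the Łojasiewicz inequality [17] in an analytic chart, and Theorem 2.1 applies.

*Part 2.* We use the forward–backward envelope [19]. Let $\ell\ge1$ bound $\|\nabla^2f\|$ near $u^*$, and set $a=1/(4\ell^2)$. Define

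$$F_a(u)=u-\mathcal P(u-a\nabla f(u)),\qquad V=f-f(u^*)-\nabla f^TF_a+\|F_a\|^2/(2a).$$

The value $V(u)+f(u^*)$ is the minimum over $y\in\Omega$ of

$$f(u)+\nabla f(u)^T(y-u)+\|y-u\|^2/(2a),$$

and the minimum is attained at $y=u-F_a(u)$. So in a neighborhood of $u^*$ in $R^N$, $V$ is $C^1$, with

$$g=(a^{-1}I-\nabla^2f)F_a,\qquad V(u)\ge f(u-F_a(u))-f(u^*)\ge0.$$

The function $V$ is subanalytic. By [4, Theorem 3.1], a $C^1$ subanalytic function satisfies the second inequality of (3.1) near a minimizer at which it vanishes.

The $i$th component of $F_a$ is the projection of $a\,\partial_if$ onto $[(u)_i-U_i,\ (u)_i-L_i]$. Hence $(F_a)_i=\sigma_iF_i$ with $a\le\sigma_i\le1$. Since $(1+a)\sigma_i\ge\sigma_i^2+a$,

$$(1+a)F_a^TF\ge\|F_a\|^2+a\|F\|^2\ge2\sqrt a\,\|F_a\|\|F\|.$$

It follows that

$$g^TF\ge(a^{-1/2}-\ell)\|F_a\|\|F\|=\ell\|F_a\|\|F\|.$$

This gives the first inequality of (3.1). Also $V=0$ implies $g=0$, and hence $F=0$. So (1.2) is robust, both in $\Omega$ and in $R^N$. The claim for small $\Delta$ follows from the last sentence of Theorem 2.1.

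Now assume that $\partial_if(u^*)\ne0$ at each active bound. Near $u^*$, $F_i$ equals $(u)_i-L_i$ or $(u)_i-U_i$ for active $i$, and $\partial_if$ otherwise. So $F$ is analytic there. Theorem 2.1 applies to the unconstrained iteration in $R^N$, with $H$ extended boundedly and equal to $F'$ near $u^*$.

By induction, it suffices to show that each projected step is an unconstrained step with forcing term $O(h)$. For $\delta\le h$ this follows from (2.5). Longer steps occur only near $u^*$, where $\mathcal P$ can change only the active components. For an active lower bound, (1.3) gives

$$(u+s)_i-L_i=(1-\theta)((u)_i-L_i)+\theta\xi_i\ge-\theta|\xi_i|,$$

and upper bounds are treated in the same way. The projection therefore moves $u+s$ by at most $\theta\|\xi\|$. This changes the linear residual by at most $(1+M_H)\|\xi\|$, as required. □

## 4. Examples

Theorem 1.1 applies to neither of the following problems.

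### 4.1. Turning Points

Let Assumptions 2.1 and 2.2 hold. Suppose that $H^*$ has a simple zero eigenvalue, that its other eigenvalues have positive real part, and that $u(t)$ does not converge exponentially. We show that (1.2) is robust.

By Lemma 2.6, (2.11) fails. So there is a large $T$ such that, for small $\eta$, every $\eta$-path from $u_0$ has $w(T)\in\mathcal K$. By Lemma 2.5, $w$ stays in $\mathcal K$ while the path is in $U$. There

$$|Bx^s|\le|w^s|+\omega|x|\le|w^c|+\omega|x|\le2\omega|x|,$$

so $|x^s|\le|x^c|$.

Since $w\ne0$, neither of the scalars $x^c$ and $w^c$ can vanish, and $(x^c)'=-w^c(1+O(\eta))$. The two have the same sign on the trajectory, because it tends to $0$. By (G1), they have the same sign on the paths. Thus $|x^c|$ decreases along each path. The paths therefore stay in $U$, are captured, and have finite length.

An instance is $F(x,y)=(x^2,y)$ with $u_0=(1,1)$. The origin is not Lyapunov stable. Nevertheless, for every finite $\delta_{max}$, inexact SER-A converges to it when $\delta_0$ and the $\eta_n$ are small.

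### 4.2. Inverse Singular Value Problem

In [14, § 4.2], a polynomial function of $U\Sigma V^T$ is minimized by a projected gradient flow. Here $\Sigma$ is a fixed $M\times N$ diagonal matrix, $U$ and $V$ are orthogonal, $\mathcal P$ takes polar factors, and $H$ is (2.2).

If $M\ge N+2$, the objective is unchanged when $U$ is replaced by $U\operatorname{diag}(I_N,Q)$ with $Q$ orthogonal. So no steady state is isolated. Part 1 of Theorem 3.1 still applies whenever the trajectory tends to a local minimizer, whether or not the least squares residual vanishes there.

## 5. Conclusions

For problems that are smooth near the steady state, with an asymptotically exact Jacobian and any finite cap on the time step, inexact projected Ψtc converges stably exactly when the stability condition is robust. This covers local minimizers of analytic functions on analytic manifolds, including degenerate and nonisolated ones, and simple turning points approached slowly along otherwise stable dynamics.

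The cap can be removed at nondegenerate solutions. It can also be removed under an error bound, with more smoothness and accurate linear solves, and the convergence is then q-quadratic. For nonsmooth problems that satisfy (1.5), the sharp condition on the local iteration is $r<\beta/M$.
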